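\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\get}[1]{\mathtt{get}_{#1}}
\newcommand{\rel}[1]{\mathtt{rel}_{#1}}
\newcommand{\nop}{\mathit{nop}}
\newcommand{\own}{\mathit{owns}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\LSS}{\mathrm{LSS}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\PSPACE}{\textup{PSPACE}}

\title{Model-checking finite-state lock-sharing systems:
a dichotomy for lock counts and chain length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dichotomy for model-checking LSS}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of checking boolean combinations of local regular
properties on the fair runs of finite-state processes that share locks. We
assume that the state of a process determines the locks it holds. Fix bounds,
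possibly infinite, on the number $k$ of locks a process accesses, the number
$h$ it holds at once, and the length $c$ of its lock chains. The problem is
NP-complete if $k\le2$, or $h=1$, or $c=1$, or both $c$ and $\min(k,h)$ are
finite. It is PSPACE-complete in all other cases. In particular, three locks per
process suffice for PSPACE-hardness. So do chains of length two, when a process
may hold arbitrarily many locks.
\end{abstract}

\section{Introduction}

A lock carries no data, but processes can still use locks to communicate. A
process that takes a new lock before giving up the previous one can force
another process to follow it step by step. Kahlon, Ivan\v{c}i\'c and
Gupta~\cite{KIG05} used this to prove undecidability for two pushdown
processes, and recovered decidability when locks are nested. For finite-state
processes the corresponding question is one of complexity: how much freedom in
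the use of locks does it take for verification to become \PSPACE-hard?

Mascle~\cite{M22} studied this question for lock-sharing systems (LSS) and
boolean combinations of local regular properties. As in that paper, we consider
fair runs of \emph{sound} systems, where the state of a process determines the
locks it holds. Mascle proved that verification is \NP-complete with two locks
per process, and also with nested locks. He proved it \PSPACE-complete in
general, with six locks per process. With eight, hardness holds for the question
whether a given process can be blocked forever, even in \emph{exclusive}
systems, where a process that requests a lock has no alternative to waiting.

Later work lowered the number of locks in related settings. Mascle, Muscholl and
Walukiewicz~\cite{MMW23} simulate Turing machines with four locks per process,
in a model with dynamic creation of processes and locks. Gimbert et
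al.~\cite{GMMW25} show that controller synthesis is undecidable with four locks.
To our knowledge, verification with three locks per process had not been settled.

A second gap concerns \emph{lock chains}, which are sequences of overlapping
critical sections. Nested systems have chains of length one.
Kahlon~\cite{K09,K11} showed that decidability results for two pushdown
processes extend to chains of bounded length. The conclusion of~\cite{M22}
announces, without proof, that nesting can be relaxed in the same way there.
\PSPACE-hardness is known for another discipline, contextual locking, with
recursive processes~\cite{LMSW13}.

We close both gaps. Theorem~\ref{thm:main} gives the complexity for every choice
of fixed bounds on the locks accessed, the locks held at once, and the length of
chains. It rests on three results.
\begin{itemize}
\item Verification is \PSPACE-hard for exclusive systems in which each process
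accesses at most three locks and holds at most two at a time. Detecting that a
given process can be blocked forever is \PSPACE-hard under the same bounds
without exclusiveness, and with five locks per process for exclusive systems.
\item With no bound on the number of locks, both problems are \PSPACE-hard for
exclusive systems in which each critical section is improperly nested with at
most one other. Thus the \NP{} bound for nested systems does not extend to
chains of length two, unless $\NP=\PSPACE$.
\item For each fixed $g$, verification is in \NP{} if every process either
accesses at most two locks, or has bounded chains and holds at most $g$ locks
whenever it violates nesting. This covers both \NP{} bounds of~\cite{M22} and
systems that mix the two kinds of processes. It also confirms the announced
extension when the number of locks held at once is bounded by a constant.
\end{itemize}

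\paragraph{Overview}
Section~\ref{sec:def} presents the model and states the classification.
Section~\ref{sec:np} proves the upper bound by constructing short witnesses.
The lower bounds for three locks and for chains of length two are proved in
Sections~\ref{sec:three} and~\ref{sec:chains}.

\section{Definitions}\label{sec:def}

We use the model and the objectives of~\cite{M22}.

\begin{definition}[Lock-sharing system]
An LSS has a finite set $T$ of locks and a finite set $\Proc$ of processes. Each
process is a finite automaton with an initial state and a partial transition
function, over its own alphabet of actions. Every action performs one operation:
$\get t$ or $\rel t$ for some $t\in T$, or $\nop$. A process \emph{accesses} the
locks that occur in its $\mathtt{get}$ operations.

The LSS is \emph{sound} if each state $s$ has a set $\own(s)\subseteq T$, empty
for initial states, such that along every transition $\get t$ adds a lock $t$
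that was absent, $\rel t$ removes a lock $t$ that was present, and $\nop$
changes nothing. It is \emph{exclusive} if, whenever a transition from a state
performs $\get t$, all transitions from that state do.
\end{definition}

All systems in this paper are sound. A \emph{local run} is a finite or infinite
path from the initial state of a process. A \emph{configuration} is a tuple of
states, one per process, whose sets $\own$ are pairwise disjoint. A \emph{run}
is a sequence of configurations that starts from the initial states and in which
each step is a transition of one process. We identify it with its sequence of
actions, and its \emph{projection} on a process is a local run. A run is
\emph{fair} if every process with a finite projection has, from some
configuration on, no executable transition. A finite fair run ends in a
\emph{global deadlock}.

\begin{definition}[Regular objective]
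A regular objective consists of a complete deterministic automaton
$\mathcal B_p$ for each process $p$, and a boolean formula with one variable for
each state of these automata. Given a run, $\mathcal B_p$ reads its projection
on $p$, followed by $\square^\omega$ if that projection is finite. The run
satisfies the objective if the formula holds when exactly the states visited
infinitely often are set to true.
\end{definition}

The \emph{regular verification problem} asks whether a given LSS has a fair run
satisfying a given regular objective. We also use three special cases. The
\emph{process deadlock problem} asks for a fair run with a finite projection on
a given process. The \emph{global deadlock problem} asks for a finite fair run.
In the \emph{termination problem}, some states without outgoing transitions are
marked as \emph{stop states}, and we ask for a run that brings every process to
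a stop state.

\begin{definition}[Lock chains]
A \emph{section} of a local run extends from an operation $\get t$ to the next
$\rel t$, and stays open forever if there is none. Two sections \emph{cross} if
one begins before the other and ends while the other is open. The release that
ends the earlier one is then \emph{out of order}. A \emph{chain} of length $m$
is a sequence of sections $\sigma_1,\dots,\sigma_m$, beginning in this order,
such that $\sigma_i$ crosses $\sigma_{i+1}$ for $i<m$ and ends before
$\sigma_{i+2}$ begins for $i<m-1$.
\end{definition}

A process is \emph{nested} if it never releases a lock out of order, that is, if
it has no chain of length two. For $k,h,c\in\{1,2,\dots\}\cup\{\infty\}$, let
$\LSS(k,h,c)$ be the class of sound systems in which each process accesses at
most $k$ locks and, in all its local runs, holds at most $h$ locks at a time and
has no chain longer than $c$. These bounds are not part of the input.

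\begin{theorem}\label{thm:main}
The regular verification problem for $\LSS(k,h,c)$ is \NP-complete if
\[
k\le2,\quad\text{or}\quad h=1,\quad\text{or}\quad c=1,\quad\text{or}\quad
\text{both $c$ and $\min(k,h)$ are finite.}
\]
In all other cases it is \PSPACE-complete, and so is the process deadlock
problem.
\end{theorem}

We take two easy facts from~\cite{M22}. Regular verification is in \PSPACE{} for
all sound LSS, as an ultimately periodic run can be guessed on the fly. It is
\NP-hard even without locks, as each process can choose the value of one
variable of a propositional formula.

In reductions we describe processes by their operations and give each transition
its own action. Unless stated otherwise, choices are made by $\nop$ transitions,
so that the processes are exclusive. The second part of the next lemma is a
construction from~\cite{M22}.

\begin{lemma}\label{lem:stop}
The termination problem reduces in polynomial time
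\begin{enumerate}
\item to the global deadlock problem, by adding only $\nop$ transitions;
\item to the process deadlock and global deadlock problems, by adding one
process with a single lock and at most two locks to each existing process. This
reduction preserves exclusiveness and creates no new crossing.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, put a $\nop$ loop on every state other than the stop states.

For the second, let $p_1,\dots,p_n$ be the processes and
$\ell_1,\dots,\ell_n$ new locks. From each stop state, $p_j$ now executes
$\get{\ell_j}$, followed by $\get{\ell_{j+1}}\rel{\ell_{j+1}}\rel{\ell_j}$ if
$j<n$. A new process $o$ takes $\ell_1$ and then loops on $\nop$. If all $p_j$
can reach stop states, we let each take its $\ell_j$ and obtain a global
deadlock.

Conversely, consider a fair run with a finite projection on $o$. Then $o$ never
moves, so $p_1$ eventually holds $\ell_1$ forever. If $j<n$ and $p_j$ holds
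$\ell_j$ forever, then by fairness it is blocked at $\get{\ell_{j+1}}$, so
$p_{j+1}$ holds $\ell_{j+1}$ forever. Thus all $p_j$ pass through stop states,
and erasing the new actions gives a terminating run.\qed
\end{proof}

\section{Short witnesses}\label{sec:np}

A process has \emph{bounded chains} if some integer bounds the lengths of the
chains in all its local runs. It is \emph{$g$-shallow} if it has bounded chains
and holds at most $g$ locks just before any out-of-order release. Nested
processes are $0$-shallow.

In this section we fix $g$, a regular objective, and an LSS in which every
process is $g$-shallow or accesses at most two locks. We replace each process
$p$ by its product with $\mathcal B_p$, which does not change its sequences of
actions. Whether a run satisfies the objective now depends only on the last
states of its finite projections and on the states visited infinitely often by
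the others. Let $N$ bound $|\Proc|$, $|T|$ and the number of states of each
process.

We will often use the following observation: if we delete actions from a run so
that all projections remain local runs and no process ever holds a lock it did
not hold at that time before, then the result is a run.

\subsection{Finite runs}

\begin{lemma}\label{lem:cycle}
In a process with bounded chains, every reachable closed walk has a state $s$
such that $\own(s)\subseteq\own(s')$ for all states $s'$ of the walk.
\end{lemma}

\begin{proof}
Let $v$ be the walk, $u$ a local run leading to its first state, and $O$ the
intersection of the sets $\own$ along $v$. Suppose that no state of $v$ owns
exactly $O$. In $uv^\omega$, after $u$, the process always holds a lock outside
$O$, and every section on such a lock ends.

Among the sections on locks outside $O$ that are open at the end of $u$, let
$\sigma_1$ be the one that ends last. Choose $\sigma_{i+1}$ in the same way at
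the point just after the end of $\sigma_i$. As $\sigma_{i+1}$ ends after
$\sigma_i$, it was not yet open at the point where $\sigma_i$ was chosen. So it
begins after $\sigma_i$ begins and, if $i>1$, after $\sigma_{i-1}$ ends. This
gives chains of every length, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:few}
Every reachable configuration is reached by a run with at most $N(N+1)^{g+1}$
out-of-order releases.
\end{lemma}

\begin{proof}
We take a run to the configuration and modify its projections one at a time.

Let $p$ access at most two locks. Consider the last moment at which $p$ holds
none or all of them, and let $s$ be its state then. Replace its earlier actions
by a simple path to $s$, executed without interruption. We place this path at
the very beginning of the run if $\own(s)=\emptyset$, and at the moment
considered otherwise. In both cases no other process holds a lock of $p$ while
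the path is executed. After $s$, the process performs at most one operation on
locks, since a second one would leave it with none or all of them. So it now
performs at most $N$ releases.

Let $p$ be $g$-shallow. Suppose that its projection contains a non-empty closed
walk from a state $s$, all of whose states own a superset of $\own(s)$. We
delete this walk, so that $p$ waits in $s$ instead, and we repeat until no such
walk remains. By Lemma~\ref{lem:cycle}, between two occurrences of a state there
is then a position where $p$ holds strictly fewer locks.

Let $M_j$ be the number of positions of the projection where $p$ holds at most
$j$ locks, with $M_{-1}=0$. A state owning exactly $j$ locks occurs at most
$M_{j-1}+1$ times. Hence $M_j+1\le(N+1)(M_{j-1}+1)$, and $M_g<(N+1)^{g+1}$. The
new projection is a local run of $p$, so each of its out-of-order releases
starts from one of these $M_g$ positions.\qed
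\end{proof}

Between out-of-order releases, every process uses its locks as a stack. There we
can apply the rescheduling argument that underlies acquisition
histories~\cite{KIG05,KG06}.

\begin{lemma}\label{lem:short}
Every reachable configuration is reached by a run of length $O((N+1)^{g+4})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:few}, it suffices to replace each factor without out-of-order
releases by one of length at most $3N^2$ between the same configurations. The
projection of such a factor on a process has the form
\[
(u_1\rho_1)\cdots(u_a\rho_a)\;(v)\;(\alpha_1v_1)\cdots(\alpha_bv_b).
\]
Here the $\rho_i$ end sections opened before the factor, and the $\alpha_i$
begin sections still open at its end. Each of $u_i,v,v_i$ consists of complete
sections and $\nop$ operations. Call the bracketed parts \emph{blocks}. There
are at most $2|T|+|\Proc|\le3N$ blocks over all processes.

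We execute each block without interruption. First come the blocks $u_i\rho_i$ of
all processes, in the original order of their last actions. Then come the blocks
$v$. Last come the blocks $\alpha_iv_i$, in the original order of their first
actions.

While $u_i\rho_i$ is executed, the other processes hold only locks that they
originally held from the start of the factor until after $\rho_i$. While $v$ is
executed, they hold only locks that they held throughout the factor. While
$\alpha_iv_i$ is executed, they hold only locks that they originally held from
before $\alpha_i$ until the end of the factor. In each case they held these
locks during the whole block in the original run, so the new schedule is valid.
Finally, we remove cycles from each block to make it a simple path, of length
less than $N$.\qed
\end{proof}

\subsection{Infinite runs}

The remaining difficulty comes from two-lock processes that alternate between
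their locks forever. We arrange them in a forest, as in the analysis of
switching runs in~\cite{M22}, and show that the other processes can be scheduled
around this forest.

\begin{lemma}\label{lem:lasso}
If some fair run satisfies the objective, then so does a fair run of the form
$u$ or $uv^\omega$, where $v$ leads from a configuration back to itself and $u$
and $v$ have length $O((N+1)^{g+5})$.
\end{lemma}

\begin{proof}
Let $w$ be such a run. If it is finite, Lemma~\ref{lem:short} applies, so assume
it is infinite. Let $I_p$ be the set of states that $p$ occupies in infinitely
many configurations of $w$. Fix a time $\tau$ after which each $p$ stays in
$I_p$, and set
\[
O_p=\bigcap_{s\in I_p}\own(s),\qquad O=\bigcup_{p\in\Proc}O_p .
\]
As $p$ holds $O_p$ at all times after $\tau$, the set $O_p$ is disjoint from
$\own(s)$ for all $s\in I_q$ with $q\ne p$. Every lock outside $O$ is free
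infinitely often. By fairness, if the projection on $p$ is finite, then all
transitions from its last state acquire locks of $O$.

It is therefore enough to build a run with the same sets $I_p$ in which the same
processes have finite projections. Such a run satisfies the objective. It is
also fair, because the locks of $O$ are eventually never free.

\smallskip\noindent\emph{The forest.}
Call $p$ \emph{switching} if no state of $I_p$ owns exactly $O_p$. The
projection on such a process is infinite, so some closed walk visits exactly
$I_p$. By Lemma~\ref{lem:cycle}, $p$ is not $g$-shallow. Hence it accesses two
locks $t,t'$, and the sets it owns in $I_p$ are exactly $\{t\}$, $\{t'\}$ and
$\{t,t'\}$. In particular $t,t'\notin O$. We view $p$ as an edge between $t$ and
$t'$ in a multigraph on $T$.

Consider a connected component with $e\ge1$ edges. After $\tau$, each of these
$e$ processes always holds a lock of the component, and at some time one of them
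holds two. So the component has at least $e+1$ vertices. Being connected, it is
a tree with exactly $e+1$ vertices. The same count gives:
\begin{quote}
$(*)$ If $p$ is not switching and $s\in I_p$, then $\own(s)$ contains at most
one lock of each tree.
\end{quote}
For each edge $q$ and each endpoint $t$ of $q$, fix $s_{q,t}\in I_q$ with
$\own(s_{q,t})=\{t\}$. A tree is \emph{open at $t$} if each of its edges $q$ is
in state $s_{q,t'}$, where $t'$ is the endpoint farther from $t$. Its edges then
hold all its locks except $t$.

Suppose that a tree is open at $t$ and that $t$ is free. An edge $q=\{t,t'\}$
can go from $s_{q,t'}$ to $s_{q,t}$ within $I_q$ in fewer than $N$ steps. The
tree is then open at $t'$. By repeating this we can open it at any vertex in at
most $N^2$ steps.

\smallskip\noindent\emph{Construction of $u$.}
For each non-switching $p$, choose $s_p\in I_p$ with $\own(s_p)=O_p$. Delete
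from $w$ all actions of $p$ that follow the first moment after $\tau$ at which
it is in $s_p$. Delete also all actions of switching processes. What remains is
a finite run, which we shorten by Lemma~\ref{lem:short}. At its end exactly the
locks of $O$ are held.

Now choose a root in each tree and treat the edges by decreasing depth. We run
each edge $q$ along a simple path to $s_{q,t}$, where $t$ is its endpoint
farther from the root. Both its locks are free when its turn comes. This
completes $u$, and every tree is open at its root.

\smallskip\noindent\emph{Construction of $v$.}
Each process $p$ with an infinite projection in $w$ executes, in turn, a
non-empty closed walk that visits exactly $I_p$. From any state of $I_p$ there
is such a walk of length at most $N^2$. Between turns, every non-switching
process $q$ is in $s_q$ and every tree is open at some vertex.

If $p$ is switching, we first open its tree at one of its endpoints. Both its
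locks are then available for the whole walk. If $p$ is not switching, consider
an operation $\get t$ of its walk. No other non-switching process $q$ holds $t$,
since $t\notin O_q$. If $t$ is in no tree, it is therefore free. Otherwise, by
$(*)$ applied to the target state, $p$ currently holds no lock of the tree of
$t$. So we can open that tree at $t$ and let $p$ continue.

Finally we open every tree at its root again. We are back in the configuration
reached by $u$, after $O(N^5)$ steps in which each $p$ has occupied exactly the
states of $I_p$.\qed
\end{proof}

\begin{proposition}\label{prop:np}
For each fixed $g$, the regular verification problem is in \NP{} for sound LSS
in which every process is $g$-shallow or accesses at most two locks.
\end{proposition}

\begin{proof}
Guess a witness as in Lemma~\ref{lem:lasso}. Its validity, its fairness and the
objective can all be checked in polynomial time.\qed
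\end{proof}

\section{Three locks per process}\label{sec:three}

We reduce from the \PSPACE-complete problem of deciding whether given
deterministic finite automata accept a common word~\cite{Koz77}. We cannot make
processes start together, so we first adapt the automata to being observed from
arbitrary states. A marker serves a similar purpose in~\cite{M22}.

\begin{lemma}\label{lem:aut}
From given deterministic automata one can compute in polynomial time partial
deterministic automata $\mathcal A_0,\dots,\mathcal A_n$, with $n\ge2$, over an
alphabet $\Gamma\uplus\{\#\}$, with the following properties. Call a word
\emph{common} if it labels a path, from any state, in each $\mathcal A_i$.
\begin{enumerate}
\item If the given languages intersect, there is $u\in\Gamma^*$ such that $u\#$
labels a closed walk from the initial state of each $\mathcal A_i$.
\item If a common word contains $\#$ twice, the given languages intersect.
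\item Every sufficiently long common word contains $\#$ twice.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be the given alphabet and let $m\ge3$ be at least the total number
of states. A non-empty intersection contains a word shorter than $2^m$. Set
$\Gamma=\Delta\times\{1,\dots,m\}$ and let the given automata ignore the second
component.

Add $m$ automata with accepting states $0,1$ and initial state $0$. On a letter
$(a,l)$, the $j$-th one must go from $1$ to $0$ if $j<l$, must go from $0$ to
$1$ if $j=l$, and keeps its state if $j>l$. Together they store a binary counter
that each letter of $\Gamma$ increments. So no word of $\Gamma^{2^m}$ is common,
while every word over $\Delta$ shorter than $2^m$ has an annotation that they
accept. Finally, in every automaton, add a $\#$-transition from each accepting
state to the initial state. The three properties follow.\qed
\end{proof}

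\subsection{A system with one free lock}

Each process starts with an \emph{opening}, a fixed sequence of operations that
leaves it with exactly one lock. We will use two different choices of openings.
Afterwards it performs only $\nop$ operations and \emph{moves} $t\to t'$, which
stand for $\get{t'}\rel t$. A process that holds only $t$ is said to be
\emph{at} $t$.

Information passes through two common locks, as in~\cite{MMW23}. There, a
process needs two further locks to address its neighbours. Here it has only one,
and separate processes enforce the order of turns. We control the system by
leaving a single lock free, an idea familiar from sliding
puzzles~\cite{BCD21}.

There are two \emph{bus} locks $a_0,a_1$, \emph{home} locks $d_0,\dots,d_n$, and
locks $e_0,\dots,e_{n-1}$, with the identifications $e_0=d_0$ and
$e_{n-1}=d_n$. This makes $2n+1$ locks. The $2n$ processes are the following.
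\begin{itemize}
\item For $1\le i<n$, the \emph{rotor} $q_i$ starts at $e_{i-1}$ and repeats
\[ e_{i-1}\to d_i\to e_i\to e_{i-1}. \]
\item For $1\le i\le n$, the \emph{reader} $p_i$ starts at $d_i$. Its block for
a bit $x$ is
\[ d_i\to a_x\to a_{1-x}\to d_i. \]
\item The \emph{writer} $p_0$ starts at $a_0$. Its blocks are
\begin{align*}
&a_0\to a_1\to d_0\to a_0\to a_1\to a_0 &&\text{for the bit }0,\\
&a_0\to a_1\to a_0\to d_0\to a_1\to a_0 &&\text{for the bit }1.
\end{align*}
\end{itemize}
We call $p_0,\dots,p_n$ the \emph{stations}. Number the letters of
$\Gamma\cup\{\#\}$ from $1$, and let $\code$ be the morphism that maps the
$j$-th letter to $10^j1$. Station $p_i$ follows $\mathcal A_i$ from its initial
state. A transition labelled $\gamma$ is replaced by a $\nop$ followed by the
blocks for the bits of $\code(\gamma)$. The system is sound and exclusive, and
each process accesses at most three locks.

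A move $a_x\to a_{1-x}$ is a \emph{shift of value $x$}. Note that whenever a
station leaves its home, its next move is a shift.

\begin{lemma}\label{lem:round}
Suppose that every process is at its starting lock and every station is about to
execute its block for $x$. Then all these blocks can be completed by a run that
releases every lock at least once and brings every process back to its starting
lock. Every process moves in this run.
\end{lemma}

\begin{proof}
The writer advances until its next move goes home. It is then at $a_{1-x}$. For
$i=1,\dots,n$ we perform the following moves in order: $p_i$ goes to $a_x$; if
$i<n$, $q_i$ goes to $d_i$; if $i>1$, $q_{i-1}$ goes to $e_{i-1}$; $p_{i-1}$
goes home; $p_i$ shifts. Then $p_0$ goes to $a_x$, each $q_i$ returns to
$e_{i-1}$ in increasing order of $i$, $p_n$ goes home, and $p_0$ finishes its
block. Each move takes the lock freed by the previous one.\qed
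\end{proof}

Once the openings are finished, each of the $2n$ processes holds a lock. During
a move no lock is free, so the other processes can only perform $\nop$. We may
thus treat moves as atomic. Between moves exactly one lock is free, and we call
it the \emph{hole}. The next lemma shows that the order of turns above is forced.

\begin{lemma}\label{lem:next}
Suppose that all openings are finished, that $p_i$ has just completed a shift of
value $x$, and that the next move of its block goes home. Then the next shift in
the run, if there is one, has value $x$ and is made by $p_j$, where
$j=(i+1)\bmod(n+1)$.
\end{lemma}

\begin{proof}
The hole is $a_x$ and $p_i$ is at $a_{1-x}$, so all other stations are at home.
This determines the positions of the rotors. By induction upwards from
$e_0=d_0$, each $q_l$ with $l<i$ is at $e_l$. By induction downwards from
$e_{n-1}=d_n$, each $q_l$ with $l>i$ is at $e_{l-1}$. Hence $q_i$, if it exists,
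is at $d_i$.

The next move takes $a_x$, so it is made by a station $p_j$ with $j\neq i$ that
leaves its home. Now $p_j$ waits for $a_{1-x}$, $p_i$ waits for $d_i$, and the
other stations cannot enter the bus. Thus only rotors can move until the hole,
now at $d_j$, reaches $d_i$. A rotor cannot undo its last move, so the hole
follows a forced path.

\smallskip\noindent\emph{Case 1: $0<j<i$.}
The only rotor that accesses $d_j$ is $q_j$. It is at $e_j$ and waits for
$e_{j-1}$, so no move is possible.

\smallskip\noindent\emph{Case 2: $j>i$.}
If $j<n$, then $q_j$ moves to $d_j$ and the hole goes to $e_{j-1}$. If $j=n$,
the hole is already there. If $j=1$, then $i=0$ and the hole has reached
$d_0$. Otherwise only $q_{j-1}$ can take $e_{j-1}$, and only from $d_{j-1}$.
This requires $j-1=i$, and the hole then reaches $d_i$.

\smallskip\noindent\emph{Case 3: $j=0$.}
The rotors $q_l$ with $1\le l<i$ move in turn from $e_l$ to $e_{l-1}$, and the
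hole goes to $e_{i-1}$. If $i=n$, this is $d_i$. Otherwise $q_i$ is at $d_i$ and
waits for $e_i$, so no move is possible.

\smallskip
So there is a further shift only if $j=(i+1)\bmod(n+1)$. The only rotor that
accesses $d_i$ has just left it, so the next move takes $p_i$ home and frees
$a_{1-x}$. If a station other than $p_j$ takes this lock, it and $p_j$ wait for
each other forever and no shift occurs again. Otherwise $p_j$ makes a shift of
value $x$.\qed
\end{proof}

\begin{lemma}\label{lem:common}
Suppose that the writer executes all the blocks for a path of $\mathcal A_0$
labelled $v$, and that all openings are finished by the end of the first move of
these blocks. Then $v$ is common.
\end{lemma}

\begin{proof}
In the writer's block for $x$, the shift before the move to $d_0$ has value $x$,
and another shift comes later. By Lemma~\ref{lem:next}, the shifts between these
two are made by $p_1,\dots,p_n$, once each and with value $x$. Outside these
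periods the writer holds a bus lock, so no reader can shift.

Hence $\code(v)$ is a factor of the sequence of values of the shifts of each
reader $p_i$. It is therefore a factor of $\code(v')$ for some label $v'$ of a
path of $\mathcal A_i$. The maximal blocks of zeros identify the letters, so $v$
is a factor of $v'$.\qed
\end{proof}

\subsection{The problem is \PSPACE-hard for three locks}

\begin{proposition}\label{prop:three}
The regular verification problem is \PSPACE-hard for exclusive systems in
$\LSS(3,2,\infty)$. The process deadlock problem is \PSPACE-hard for
$\LSS(3,2,\infty)$.
\end{proposition}

\begin{proof}
Let each opening simply take the starting lock, so that no process ever holds
more than two locks. The objective is that all projections be infinite. Such a
run is always fair.

If the given languages intersect, we execute the openings and then use
Lemma~\ref{lem:round} to make all stations follow $(u\#)^\omega$, with $u$ as in
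Lemma~\ref{lem:aut}. Conversely, if all projections are infinite, the writer
follows infinitely many transitions of $\mathcal A_0$ after the last opening. By
Lemma~\ref{lem:common} there are arbitrarily long common words, so the languages
intersect by Lemma~\ref{lem:aut}.

For process deadlocks we add processes that test whether a lock is free
infinitely often. They use fairness in the same way as the \NP-hardness proof
for two locks in~\cite{M22}, and they are not exclusive. Let $t_1,\dots,t_M$ be
the locks used so far. For each $j\le M$ add locks $f_j,\ell_j$ and two
processes.
\begin{itemize}
\item The $j$-th \emph{watcher} takes $f_j$ and enters a state with two outgoing
transitions. One performs $\rel{f_j}$ and halts. The other performs $\get{t_j}$,
after which $\rel{t_j}$ leads back to the same state.
\item The $j$-th \emph{collector} takes $\ell_j$ and enters a state with an
outgoing $\get{f_j}$ and, if $j<M$, an outgoing $\get{\ell_{j+1}}$. After either
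transition it releases both its locks and halts.
\end{itemize}
A last process $o$ takes $\ell_1$ and loops on $\nop$. The system is still in
$\LSS(3,2,\infty)$.

Suppose that the languages intersect. Let all watchers and collectors take their
first locks. Then follow the run above, and let the $j$-th watcher take and
release $t_j$ whenever a station or rotor frees it. The collectors and $o$ are
never enabled again, and all other processes move infinitely often. So this run
is fair and blocks $o$.

Conversely, take a fair run with a finite projection on $o$. Then $o$ never
moves and the first collector holds $\ell_1$ forever. If the $j$-th collector
holds $\ell_j$ forever, it is blocked just after taking it. Then the $j$-th
watcher holds $f_j$ forever and, if $j<M$, the next collector holds
$\ell_{j+1}$ forever. By induction every watcher keeps its $f_j$. Such a watcher
is always enabled, so it takes and releases $t_j$ infinitely often.

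Thus every $t_j$ is free infinitely often. By fairness every station and rotor
executes its opening. None of them has a finite projection, as it would then
keep a lock forever. Erasing the new processes gives a run of the original
system with only infinite projections, so the languages intersect.\qed
\end{proof}

\subsection{\dots even for finite runs}

\begin{proposition}\label{prop:finite}
With at most three locks per process, the termination problem is \PSPACE-hard
for sound exclusive LSS, and the global deadlock problem is \PSPACE-hard for
sound LSS. With at most five locks per process, the process deadlock and global
deadlock problems are \PSPACE-hard for sound exclusive LSS.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stop} it suffices to prove the claim on termination. The
opening of the writer is still $\get{a_0}$. Every other process now opens by
taking all its three locks and releasing all but its starting lock. The writer
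stops when it has completed its second $\#$. A reader may stop in any state of
its automaton $\mathcal A_i$, and a rotor may stop when it is at its starting
lock. Stopping is a $\nop$, so a stopped process keeps its lock and the lemmas
above still apply.

Suppose that the languages intersect. The openings can be executed in the order
$q_1,\dots,q_{n-1},p_1,\dots,p_n,p_0$, as each process then finds all its locks
free. By Lemma~\ref{lem:round} the stations can follow $u\#u\#$, after which all
processes stop.

Conversely, take a terminating run and the last moment at which some process
holds three locks. By then all $2n-1$ readers and rotors have held three locks,
and each of them holds at least one from then on. At that moment they hold all
$2n+1$ locks between them, so the writer has not started. Later, during its
first move, the writer holds two locks. Every other process then holds exactly
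one, and has thus finished its opening. By Lemma~\ref{lem:common}, the whole
word followed by the writer is common. It contains $\#$ twice, so the languages
intersect.\qed
\end{proof}

\section{Chains of length two}\label{sec:chains}

With bounded chains, processes cannot keep each other in step by passing locks
around indefinitely. We use recursion instead. One crossing will suffice to
force a section of one process to lie within a period of activity of two others.
These two supply one crossing each, which doubles the number of synchronisations
available at the next level.

\begin{proposition}\label{prop:chains}
The termination, process deadlock and global deadlock problems are \PSPACE-hard
for sound exclusive LSS in which every section crosses at most one other
section. Such systems belong to $\LSS(\infty,\infty,2)$.
\end{proposition}

By Lemma~\ref{lem:stop} we only need to treat termination. We reduce from the
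truth of a formula $Q_1x_1\cdots Q_nx_n\,\varphi$, with
$Q_j\in\{\exists,\forall\}$ and $\varphi$ in conjunctive normal form, which is
\PSPACE-complete~\cite{SM73}.

For $0\le j\le n$ there are two processes $r_{j,0},r_{j,1}$ of \emph{level} $j$.
There is also an \emph{evaluator}, of level $n+1$. The locks are $y_{j,d}$ and
$z_{j,d}$ for each $r_{j,d}$, a lock $m_{p,j}$ for each process $p$ and each
$j\ge0$ below its level, and a lock $[\ell]$ for each literal $\ell$. Holding
$[\ell]$ declares $\ell$ false. We use the following sequences, for
$b,d\in\{0,1\}$:
\begin{align*}
\pr{touch}(t)&=\get t\ \rel t,\\
\pr{scan}_j&=\text{the sequence of all $\pr{touch}(m_{p,j})$ with $p$ of level above $j$},\\
\pr{flip}_{j,d}&=\get{z_{j,d}}\ \rel{y_{j,d}},\\
\pr{wait}_{j,b}&=\pr{touch}(z_{j,b})\ \pr{touch}(y_{j,b}),\\
\pr{session}_{j,d}(b)&=\get{y_{j,d}}\ \pr{scan}_j\ \pr{wait}_{j-1,b}\
 \pr{flip}_{j,d}\ \pr{scan}_j\ \rel{z_{j,d}}\qquad(j\ge1).
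\end{align*}

Process $r_{0,d}$ executes $\get{y_{0,d}}\,\pr{scan}_0\,\pr{flip}_{0,d}$ and
stops. We regard this as a session that lasts until the end of the run. A
process $p$ of positive level executes $\get{m_{p,0}}\,B_{p,1}$ and stops. The
programs $B_{p,j}$ are defined by downward induction on $j$. When $j$ is the
level of $p$, they are as follows.
\begin{itemize}
\item The evaluator chooses a literal $\ell$ in each clause in turn and executes
$\pr{touch}([\ell])$.
\item Process $r_{j,d}$ executes $\pr{session}_{j,d}(0)$, followed by
$\pr{session}_{j,d}(1)$ if $Q_j=\forall$.
\item In addition, $r_{j,0}$ encloses each session between $\get{[\ell]}$ and
$\rel{[\ell]}$. If $Q_j=\exists$, it chooses $\ell\in\{x_j,\neg x_j\}$. If
$Q_j=\forall$, it uses $x_j$ for the first session and $\neg x_j$ for the second.
\end{itemize}
When $j\ge1$ is below the level of $p$, we write $m$ for $m_{p,j}$. If
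$Q_j=\exists$, then
\[
B_{p,j}=\get m\ \pr{wait}_{j-1,0}\ B_{p,j+1}\ \rel m .
\]
If $Q_j=\forall$, then
\begin{align*}
B_{p,j}={}&\get m\ \pr{wait}_{j-1,0}\ B_{p,j+1}\\
&\bigl(\rel m\ \get m\ \pr{wait}_{j-1,1}\ B_{p,j+1}\bigr)^*\
\pr{touch}([x_j])\ \rel m .
\end{align*}
The two occurrences of $B_{p,j+1}$ are a single part of the automaton, to which
the loop returns. The system therefore has polynomial size. It is sound, since
$p$ holds exactly $m_{p,0},\dots,m_{p,j}$ whenever it enters or leaves
$B_{p,j+1}$. The only out-of-order releases occur in flips, where the section on
$y_{j,d}$ crosses the section on $z_{j,d}$ of the same session and no other. So
every section crosses at most one other.

\begin{lemma}\label{lem:qbf1}
If some run terminates, then the formula is true.
\end{lemma}

\begin{proof}
Fix a terminating run. Say that a valuation $\nu$ of $x_1,\dots,x_j$ is
\emph{witnessed} if the run contains sessions $\sigma_0$ of $r_{j,0}$ and
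$\sigma_1$ of $r_{j,1}$, and a complete execution $E_p$ of $B_{p,j+1}$ for each
$p$ of level above $j$, such that
\begin{itemize}
\item each $E_p$ takes place during both $\sigma_0$ and $\sigma_1$;
\item throughout the evaluator's $E_p$, the locks of the literals false under
$\nu$ are held by other processes.
\end{itemize}
The empty valuation is witnessed. Indeed, $p$ never releases $m_{p,0}$, so it
takes this lock after both processes of level $0$ have touched it.

We show by downward induction on $j$ that $Q_{j+1}x_{j+1}\cdots Q_nx_n\,\varphi$
holds under every witnessed valuation $\nu$. If $j=n$, the evaluator touches the
lock of a literal in each clause, and these literals must be true under $\nu$.

Let $j<n$, and let $\beta_b$ be the time at which $\sigma_b$ takes $z_{j,b}$.
During $\sigma_b$, process $r_{j,b}$ holds $y_{j,b}$ up to $\beta_b$ and holds
$z_{j,b}$ from $\beta_b$ on. So every $\pr{wait}_{j,b}$ within some $E_p$ begins
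before $\beta_b$ and ends after it. This has the following consequence.
\begin{quote}
$(\dagger)$ Let $p$ have level above $j+1$, and let $\mu$ be a section on
$m_{p,j+1}$ in $E_p$ that contains a $\pr{wait}_{j,b}$. Let $\sigma$ be an
execution of $\pr{session}_{j+1,d}(b)$ in $E_{r_{j+1,d}}$. Then $\mu$ takes
place during $\sigma$.
\end{quote}
Indeed, $\mu$ is open at time $\beta_b$. The session $\sigma$ touches
$m_{p,j+1}$ both before and after its own $\pr{wait}_{j,b}$, hence before and
after $\beta_b$. Neither touch can occur during $\mu$, so $\mu$ lies between
them.

Apply $(\dagger)$ with $b=0$ and both values of $d$ to the first section on
$m_{p,j+1}$ in each $E_p$. This section contains a complete execution of
$B_{p,j+2}$, and $r_{j+1,0}$ holds a literal lock throughout its session. So the
extension of $\nu$ that makes this literal false is witnessed. If
$Q_{j+1}=\exists$, the induction hypothesis concludes the argument.

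If $Q_{j+1}=\forall$, that literal is $x_{j+1}$. Hence no $p$ can touch
$[x_{j+1}]$ during its first section on $m_{p,j+1}$. As $E_p$ is complete, it
has a second such section, which contains $\pr{wait}_{j,1}$ and a complete
execution of $B_{p,j+2}$. By $(\dagger)$ with $b=1$, the extension that makes
$x_{j+1}$ true is witnessed too. We apply the induction hypothesis to both
extensions.\qed
\end{proof}

\begin{lemma}\label{lem:qbf2}
If the formula is true, then some run terminates.
\end{lemma}

\begin{proof}
We execute every touch without interruption. Call a configuration
\emph{$j$-ready} if no touch is under way and
\begin{itemize}
\item $r_{j,0}$ and $r_{j,1}$ are about to flip;
\item each $p$ of level above $j$ is about to start $B_{p,j+1}$;
\item the literal locks held are exactly those of the literals false under some
valuation $\nu$ of $x_1,\dots,x_j$ that satisfies
$Q_{j+1}x_{j+1}\cdots Q_nx_n\,\varphi$.
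\end{itemize}
In such a configuration $z_{j,0}$ and $z_{j,1}$ are free, and so are all
$y_{i,d}$, $z_{i,d}$ and $m_{p,i}$ with $i>j$. We show by downward induction
that it has a continuation in which the processes of level $j$ execute exactly
their flips, those of higher levels execute exactly $B_{p,j+1}$, and no other
process moves.

If $j=n$, the evaluator touches a true literal of each clause, and then both
flips are executed. If $j<n$, we perform the following steps for $b=0$, and
again for $b=1$ if $Q_{j+1}=\forall$.
\begin{enumerate}
\item Process $r_{j+1,0}$ takes its literal lock. If it has a choice, it chooses
so that the rest of the formula remains true.
\item Each $r_{j+1,d}$ takes $y_{j+1,d}$ and executes its first scan. Then each
$p$ of level above $j+1$ takes $m_{p,j+1}$.
\item All processes of level above $j$ touch $z_{j,b}$. Then $r_{j,b}$ flips,
and they all touch $y_{j,b}$.
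\item The configuration is now $(j+1)$-ready, and we apply the induction
hypothesis.
\item Each $p$ of level above $j+1$ releases $m_{p,j+1}$. If $b=1$, it first
touches $[x_{j+1}]$, which is free, and so leaves its loop.
\item Each $r_{j+1,d}$ executes its second scan and releases $z_{j+1,d}$. Then
$r_{j+1,0}$ releases its literal lock.
\end{enumerate}
If $Q_{j+1}=\exists$, we finish with the flip of $r_{j,1}$. This completes the
induction.

From the initial configuration, let each $r_{0,d}$ take $y_{0,d}$ and scan, and
then let every other process $p$ take $m_{p,0}$. As the formula is true, the
resulting configuration is $0$-ready. Its continuation brings every process to a
stop state.\qed
\end{proof}

Lemmas~\ref{lem:qbf1} and~\ref{lem:qbf2} prove Proposition~\ref{prop:chains}. We
can now assemble the classification.

\begin{proof}[of Theorem~\ref{thm:main}]
If $h=1$ or $c=1$, all processes are nested and hence $0$-shallow. If $c$ and
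$\min(k,h)$ are finite, they are $\min(k,h)$-shallow. In these cases, and when
$k\le2$, Proposition~\ref{prop:np} gives membership in \NP.

In every other case $k\ge3$, $h\ge2$ and $c\ge2$, and either $c=\infty$ or
$k=h=\infty$. The class then contains $\LSS(3,2,\infty)$ or
$\LSS(\infty,\infty,2)$. By Proposition~\ref{prop:three}
or~\ref{prop:chains}, the process deadlock problem is \PSPACE-hard for it.
\NP-hardness and membership in \PSPACE{} were recalled in
Section~\ref{sec:def}.\qed
\end{proof}

\section{Conclusion}

We have determined the complexity of regular verification for sound finite-state
LSS under all fixed bounds on the locks accessed, the locks held at once, and the
length of chains. Neither \NP{} case of~\cite{M22} survives an increase of its
parameter by one, unless $\NP=\PSPACE$: three locks per process give
\PSPACE-hardness, and so do chains of length two. The first result uses
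unbounded chains and the second uses unboundedly many locks held at once.
Bounding both brings the problem back to \NP.

Two finer questions remain. For exclusive systems, we prove \PSPACE-hardness of
the process deadlock problem with five locks per process, and leave the cases of
three and four locks open. Also, our three-lock reduction for termination lets a
process hold all three locks during its opening. We do not know whether this can
be avoided, as it can for infinite runs.

\begin{thebibliography}{99}

\bibitem{BCD21}
Brunner, J., Chung, L., Demaine, E.D., Hendrickson, D., Hesterberg, A., Suhl,
A., Zeff, A.: $1\times1$ Rush Hour with fixed blocks is PSPACE-complete. In: FUN
2021

\bibitem{GMMW25}
Gimbert, H., Mascle, C., Muscholl, A., Walukiewicz, I.: Distributed controller
synthesis for deadlock avoidance. Logical Methods in Computer Science
\textbf{21}(3), 24:1--24:43 (2025)

\bibitem{K09}
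Kahlon, V.: Boundedness vs.\ unboundedness of lock chains: characterizing
decidability of pairwise CFL-reachability for threads communicating via locks.
In: LICS 2009, pp.~27--36

\bibitem{K11}
Kahlon, V.: Reasoning about threads with bounded lock chains. In: CONCUR 2011

\bibitem{KG06}
Kahlon, V., Gupta, A.: An automata-theoretic approach for model checking threads
for LTL properties. In: LICS 2006

\bibitem{KIG05}
Kahlon, V., Ivan\v{c}i\'c, F., Gupta, A.: Reasoning about threads communicating
via locks. In: CAV 2005

\bibitem{Koz77}
Kozen, D.: Lower bounds for natural proof systems. In: FOCS 1977, pp.~254--266

\bibitem{LMSW13}
Lammich, P., M\"uller-Olm, M., Seidl, H., Wenner, A.: Contextual locking for
dynamic pushdown networks. In: SAS 2013

\bibitem{M22}
Mascle, C.: Model-checking lock-sharing systems against regular constraints.
arXiv:2210.07914 (2022)

\bibitem{MMW23}
Mascle, C., Muscholl, A., Walukiewicz, I.: Model-checking parametric
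lock-sharing systems against regular constraints. In: CONCUR 2023.
arXiv:2307.04925

\bibitem{SM73}
Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In:
STOC 1973, pp.~1--9

\end{thebibliography}
\end{document}
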